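# Optimal Honest Borrowing from Gaussian Site Summaries for Any Family of Target Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated causal estimators borrow from sites that appear compatible with a target population. For one target with a normally distributed estimator, borrowing cannot reduce the order of an interval that remains valid under arbitrary site bias. Research networks, however, report effects for many targets. For Gaussian site summaries with known covariance, we determine the optimal width of honest simultaneous intervals for every finite family of targets and every linear compatibility model, up to constants depending only on the confidence level. The answer is the oracle width plus an *energy radius*, defined through inner products of pairs of bias vectors. The main step is a converse to the second moment method. For testing a given Gaussian mean against an arbitrary alternative, this method, optimized over priors, loses at most a factor $2+\epsilon$ in sample size, and 2 cannot be lowered. For i.i.d. data with likelihood ratios bounded by $B$, it loses at most $3+2B$. Finally, for $J$ equally precise sites of which an unknown subset departs from a common effect, we find explicit optimal widths for all unions of $t$ sites when $\sqrt J\log J\le t\le J/4$. Honest borrowing shortens these intervals by a factor of up to order $J^{1/4}$.

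## 1 Introduction

A multi-site study rarely has one population of interest. A hospital wants the treatment effect among its own patients, a regional office wants the effect in a group of hospitals, and further groups are often formed after the results have been seen. The Federated Adaptive Causal Estimation (FACE) framework of Han et al. (2021) was designed for such uses. It allows any set of sites to be the target, anchors on the target's own estimate of the target average treatment effect (TATE), and borrows from sources that agree with the anchor.

The difficulty lies in inference. As Han et al. (2021) observe, a source whose bias is too small to detect can destroy coverage. An interval is *honest* if it covers whatever the biases are. We ask how much an honest procedure can gain from borrowing when it must serve a whole family of targets.

Existing work treats particular families. For a scalar target, Chen et al. (2025) and Meng and Li (2026) showed that unrestricted bias rules out any improvement on the target-only sampling rate, in line with the theory of Cai and Low (2004). Lin et al. (2026) therefore index intervals by an assumed bias bound, and Chakraborty and Maity (2026) study adaptation for point estimation. Gains are possible for Euclidean confidence balls (Li, 1989; Baraud, 2004; Robins and van der Vaart, 2006), and You et al. (2026) found sharp radii for such balls with auxiliary studies. It is known from this literature that honest widths are tied to the size of the smallest detectable bias. For a general family of targets, that size is measured in an arbitrary norm.

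A second line of work concerns such detection problems. The standard lower bound is the second moment method (Ingster and Suslina, 2003), which needs only inner products between pairs of alternatives. Matching tests have been built case by case; see Addario-Berry et al. (2010) for families of sets. The method is known to miss the threshold by a factor $\sqrt2$ in signal strength in several spiked models (Perry et al., 2020). General duality results cover convex hypotheses (Goldenshluger et al., 2015) and linear functionals (Polyanskiy and Wu, 2019). To our knowledge, there is no bound on what the method can lose against an arbitrary alternative.

We make three contributions. First, for Gaussian summaries with known covariance, we characterize the optimal honest width for every finite family of targets and every linear compatibility model. The constants do not depend on the number of sites, their sizes, the covariance or the family. Second, we prove that the second moment method is sharp up to a constant factor in sample size for every simple null hypothesis, both for Gaussian means and for i.i.d. data with bounded likelihood ratios. In the Gaussian case we find the best constant. Third, for equally precise sites and large unions of sites, we obtain explicit optimal widths as a function of the unknown number of incompatible sites.

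Section 2 gives the setting and Section 3 the procedure. Section 4 contains the general theory, Section 5 treats unions of sites, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Setting and Notation

There are $J$ sites. A target population is a set $T\subseteq\{1,\dots,J\}$, and $\mathcal F$ is a finite family of targets. Each site sends summary statistics once to an analysis center. The center stacks them and multiplies by the inverse square root of their covariance matrix, which we take to be known and nonsingular. Call the result $Z$.

**Assumption 1.**

(a) $Z\sim N(\theta,I_d)$, where $\theta\in\mathbb R^d$ is unrestricted.

(b) The TATE of $T\in\mathcal F$ is $\Delta_T(\theta)=a_T^\top\theta$, for known vectors $a_T$ that are not all zero.

The anchor, or target-only, estimator is $a_T^\top Z$. A *compatibility model* is a linear subspace $V\subseteq\mathbb R^d$, with orthogonal projection $\Pi_V$. We hope that $\theta\in V$ but do not assume it.

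**Remark 1.** With a fixed number of sites, Assumption 1 describes the normal limit of the anchor and transported estimators that FACE aggregates. Compatibility then says that certain transported estimators have the same mean as their anchors.

The assumption holds exactly, given covariates and treatments, if site $k$ has a linear outcome regression $\psi(x)^\top\beta_{a,k}$ with Gaussian errors of known variance and reports its least squares coefficients. Under the usual identification conditions, the TATE for the observed covariates is the size-weighted average over $k\in T$ of $\bar\psi_k^\top(\beta_{1,k}-\beta_{0,k})$, where $\bar\psi_k$ is the site mean of $\psi$. Compatibility says that certain sites share their coefficients. Covariate distributions and treatment policies may differ across sites.

Fix scales $w_T>0$. A *band* consists of intervals $\hat c_T\pm\hat r\,w_T$ for $T\in\mathcal F$. It *covers* $\theta$ if every $\Delta_T(\theta)$ lies in its interval. Fix $\alpha\in(0,1/20]$. The band is *honest* if it covers with probability at least $1-\alpha$ under every $\theta\in\mathbb R^d$. The optimal honest radius on a set $\Theta\subseteq\mathbb R^d$ is

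$$
R(\Theta)=\inf\Big\{\rho:\ \text{some honest band has }\inf_{\theta\in\Theta}P_\theta(\hat r\le\rho)\ge1-\alpha\Big\}.
$$

Since the scales are arbitrary, $R$ determines which profiles of widths across targets are attainable.

Write $|\cdot|$ for the Euclidean norm and $\xi,\xi'$ for independent standard normal vectors. Put

$$
\|h\|=\max_{T\in\mathcal F}\frac{|a_T^\top h|}{w_T},\qquad
\sigma=\max_{T\in\mathcal F}\frac{|a_T|}{w_T},\qquad
\gamma(V)=E\|\Pi_V\xi\|.
$$

Thus $\gamma(\mathbb R^d)$ is the order of the target-only radius, and $\gamma(V)$ is the order of the radius of an oracle who knows that $\theta\in V$.

A *finite prior* is a finitely supported probability measure. Define the *energy* of a finite prior $\pi$, and the *energy radius* of the family, by

$$
\mathcal E(\pi)=\iint e^{h^\top h'}d\pi(h)\,d\pi(h'),
$$

$$
\kappa=\sup\big\{x:\ \mathcal E(\pi)\le e\text{ for some finite prior }\pi\text{ on }\{\|h\|\ge x\}\big\}.
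$$

The energy is the second moment of the likelihood ratio of $\int N(h,I)\,d\pi(h)$ with respect to $N(0,I)$. Proposition 1 shows that $\sigma\le\kappa<\infty$.

## 3 Method

The analyst lists compatibility models $V_1,\dots,V_L$, for example one for each candidate set of compatible sites. The analyst also chooses weights $p_l>0$ with $\sum_lp_l\le1$. Put $u_l=\lceil\log\{4/(\alpha p_l)\}\rceil$.

### 3.1 Step 1: The Target-Only Band

Let $r_0$ be the $1-\alpha/4$ quantile of $\|\xi\|$. The first candidate band has centers $a_T^\top Z$ and radius $r_0$.

### 3.2 Step 2: Bounding the Bias from Borrowing

The pooled estimator $\Pi_{V_l}Z$ misses the component $h_l=\theta-\Pi_{V_l}\theta$. This component is the mean of the residual $Z_l=Z-\Pi_{V_l}Z$. Identify $V_l^\perp$ with a Euclidean space through an orthonormal basis. For each integer $u\ge u_l$, let

$$
H_{l,u}=\{h\in V_l^\perp:\ \|h\|>\kappa\sqrt{8u}\}.
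$$

Let $F_{l,u}$ be the entire function on the complexification of $V_l^\perp$ that minimizes $E|F(\sqrt2\,\xi+i\sqrt2\,\xi')|^2$ subject to $\operatorname{Re}F\ge1$ on $H_{l,u}$. Define

$$
G_{l,u}(z)=E\big|F_{l,u}(z+\xi+i\sqrt2\,\xi')\big|^2,\qquad
\hat u_l=\min\{u\ge u_l:\ G_{l,u}(Z_l)<e^{-u}\},
$$

with $\min\emptyset=\infty$. We will show that $\kappa\sqrt{8\hat u_l}$ is an upper confidence bound for $\|h_l\|$.

**Remark 2.** The imaginary noise makes the total noise invariant under multiplication by $e^{i\varphi}$. By subharmonicity, such noise cannot decrease the geometric mean of $|F|$. This replaces the variance calculation under the alternative, which is the step that usually has to be done case by case.

### 3.3 Step 3: Adaptive Aggregation

Model $l$ gives the candidate band with centers $a_T^\top\Pi_{V_l}Z$ and radius

$$
r_l=\gamma(V_l)+\kappa\sqrt{2u_l}+\kappa\sqrt{8\hat u_l}.
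$$

Report the candidate with the smallest radius, $\hat r=\min_{0\le l\le L}r_l$.

## 4 Theoretical Guarantees

### 4.1 The Optimal Honest Width

**Theorem 1.** Suppose Assumption 1 holds.

(a) The band of Section 3 is honest, and $\hat r\le r_0$ always. For every $\theta\in\mathbb R^d$, with probability at least $1-\alpha$,

$$
\hat r\le\min_{1\le l\le L}\big\{\gamma(V_l)+7\kappa\sqrt{u_l}+3\kappa\,|\theta-\Pi_{V_l}\theta|\big\}.
$$

(b) Every nonempty $\Theta$ has $R(\Theta)\ge\kappa/4$. Every linear subspace $V$ satisfies

$$
\frac{\gamma(V)+\kappa}{10}\ \le\ R(V)\ \le\ \gamma(V)+7\kappa\sqrt{\lceil\log(4/\alpha)\rceil}.
$$

Part (a) permits biases of every size, including undetectable ones. Negative transfer is limited to using level $1-\alpha/4$ in place of $1-\alpha$. Part (b) shows that, up to constants, $\kappa$ is the whole price of not trusting $V$.

### 4.2 Relative Efficiency

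Consider any sequence of problems with $\alpha$ fixed. By Theorem 1(b), honest borrowing improves the order of the target-only width if and only if $\gamma(V)+\kappa=o\{\gamma(\mathbb R^d)\}$. It attains the order of the oracle width if and only if $\kappa=O\{\gamma(V)\}$.

**Proposition 1.** If $\mathcal F$ has $M$ members, then

$$
\sigma\le\kappa\le\sigma\sqrt{1+2\log(2M)},\qquad \gamma(\mathbb R^d)\le\sigma\sqrt{2\log(2M)}.
$$

The gain is therefore at most of order $\sqrt{\log(2M)}$. The case $M=1$ recovers the known impossibility for a single target. Large gains require rich families, such as those of Section 5.

### 4.3 A Converse to the Second Moment Method

The classical bound says that if some prior on $H$ has energy at most $e^u$, then every test of $\theta=0$ against $\theta\in H$ has error probabilities summing to at least $e^{-u}/2$. Theorem 1 rests on the following converse, which places no condition on $H$.

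**Theorem 2.** Let $Z\sim N(\theta,I_d)$.

(a) Let $H\subseteq\mathbb R^d$ and $\eta,u>0$. Suppose every finite prior $\pi$ on $H$ satisfies

$$
\iint\exp\Big\{\frac{h^\top h'}{2(1+\eta)}\Big\}\,d\pi(h)\,d\pi(h')\ge e^u. \tag{1}
$$

Then there is a statistic $G\ge0$ with $E_0G\le e^{-u}$ and $\sup_{h\in H}E_hG^{-\eta}\le1$. Consequently, the test that rejects when $G\ge e^{-u/(1+\eta)}$ has both error probabilities at most $e^{-\eta u/(1+\eta)}$.

(b) For each $c\in(0,2)$ there are sets $H_d\subseteq\mathbb R^d$ with $\inf_\pi\iint e^{h^\top h'/c}d\pi\,d\pi\to\infty$ for which the minimax sum of error probabilities tends to one.

Standardized means grow like the square root of the sample size $n$, so (1) concerns the energy at sample size $n/(2+2\eta)$. The $\sqrt2$ gaps seen in spiked models are thus the largest that can occur once the prior is optimized.

Normality is not essential for a converse of this kind.

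**Theorem 3.** Let $P$ be a probability law, and let $\mathcal Q$ be any set of laws with densities $q=dQ/dP\le B$. Suppose every finite prior $\pi$ on $\mathcal Q$ satisfies

$$
\iint\Big(\int qq'\,dP\Big)^m d\pi(Q)\,d\pi(Q')\ge e^u.
$$

If $n\ge(3+2B)m$, there is a statistic $G\ge0$ of $n$ i.i.d. observations with $E_PG\le e^{-u}$ and $\sup_{Q\in\mathcal Q}E_QG^{-1}\le1$. Consequently, some test has both error probabilities at most $e^{-u/2}$.

This yields a result for patient-level data and nonlinear estimands. Let $\mathcal P$ be a model that is totally bounded in total variation, with $dQ/dP\le B$ for all $P,Q\in\mathcal P$. Let $\Delta$ be any bounded real functional on $\mathcal P$. One example is the TATE for a binary outcome, with covariate density, propensity score and outcome regression in Hölder balls, when the density is bounded away from zero and the two probabilities from zero and one. Put

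$$
\kappa_n(P)=\sup\Big\{x:\ \iint\Big(\int qq'dP\Big)^n d\pi\,d\pi\le2\text{ for some finite prior on }\{Q\in\mathcal P:|\Delta(Q)-\Delta(P)|\ge x\}\Big\}.
$$

The target has $n$ observations from $P$. An independent source has $N$ observations from $P'$. An interval is honest if it covers $\Delta(P)$ with probability at least $1-\alpha$ for all $P,P'\in\mathcal P$.

**Corollary 1.** In this setting the following hold.

(a) For every $N$ and $P$, every honest interval has length at least $\kappa_n(P)$ with probability at least $1/2-2\alpha$ when $P'=P$.

(b) There is a constant $C=C(B,\alpha)$ with the following property. Given $n$ and $\epsilon>0$, for all sufficiently large $N$ there is one honest interval that, for every $P\in\mathcal P$, has length at most $2\kappa_{\lfloor n/C\rfloor}(P)+\epsilon$ with probability at least $1-\alpha$ when $P'=P$.

## 5 All Unions of Sites

Suppose the sites have equal sizes and report independent estimates $Z_k\sim N(\theta_k,1)$ of their own effects, in units of the common standard error. Take $\Delta_T=|T|^{-1}\sum_{k\in T}\theta_k$ and $w_T=1$. Write $R_t$ and $\|\cdot\|_t$ for $R$ and $\|\cdot\|$ when $\mathcal F$ consists of all unions of $t$ sites.

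Let $\Theta_s$ be the set of $\theta$ whose coordinates, apart from at most $s$ of them, share a common value. The common value, the exceptional sites and their effects are unknown. Put $\Lambda(x)=x\sqrt{\log(eJ/x)}$ for $0<x\le J$, and $\Lambda(0)=0$.

Here a direct construction is available. It uses the Fourier statistics that Carpentier and Verzelen (2019) used to test sparsity. With $g(x)=1-\sin(x)/x$ and integers $j\ge1$, define

$$
D_j(\theta)=\inf_c\sum_kg\{\sqrt j(\theta_k-c)\},\qquad
\hat D_j=\inf_c\sum_k\int_0^1\big[1-e^{jv^2/2}\cos\{\sqrt j\,v(Z_k-c)\}\big]dv.
$$

For a large constant $C_0=C_0(\alpha)$, let $\mathcal C$ be the set of $\theta$ such that, for all $j\ge1$ and all sets of sites $S$,

$$
|\hat D_j-D_j(\theta)|\le C_0\sqrt J\,e^j,\quad
\sum_{k\in S}|Z_k-\theta_k|\le C_0\Lambda(|S|),\quad
\Big|\sum_{k=1}^J(Z_k-\theta_k)\Big|\le C_0\sqrt J. \tag{2}
$$

For each $T$, report the smallest closed interval containing $\Delta_T(\mathcal C)$, or a single point if $\mathcal C$ is empty.

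**Theorem 4.** Let $J\ge J_0(\alpha)$ and $1\le t\le J/4$. The following hold with constants depending only on $\alpha$, and in (b) also on $\zeta$.

(a) The target-only radius is $R_t(\mathbb R^J)\asymp\sqrt{\log(eJ/t)}$.

(b) If $t\le J^{1/2-\zeta}$ with $\zeta>0$, then $R_t(\Theta_s)\asymp R_t(\mathbb R^J)$ for every $s\ge0$.

(c) If $t\ge\sqrt J\log J$ and $0\le s\le t$, then

$$
R_t(\Theta_s)\asymp\sqrt{\frac{\sqrt J+s}{t\log(e+s/\sqrt J)}}+\frac{\Lambda(s)}{t}. \tag{3}
$$

For the same $t$ and $s>t$, $R_t(\Theta_s)\asymp R_t(\mathbb R^J)$.

The intervals from (2) are honest simultaneously over all nonempty unions. They attain each of these rates without knowledge of $s$.

In the range of (c), borrowing improves the order of the width exactly when $s/t\to0$. Up to $\sqrt J$ incompatible sites cost nothing in order. For $t\asymp J$ and full compatibility, the target-only, optimal honest and oracle widths have orders $1$, $J^{-1/4}$ and $J^{-1/2}$.

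## 6 Discussion

The freedom to choose the target population changes what borrowing can achieve. With Gaussian summaries, no honest gain in order is possible for one target. For a family of targets and a linear compatibility model, the price of honesty is the energy radius.

Several limitations remain. We treat the covariance as known and do not analyze the normal approximation when the number of sites grows. The procedure of Section 3 solves an infinite-dimensional convex program, and we make no claim about its computational cost. The factor $\sqrt{u_l}$ in Theorem 1(a) is not claimed to be optimal for long lists of models. Theorem 4 leaves out a range of $t$ near $\sqrt J$. Finally, the length bound in Corollary 1 needs a large source with the same law as the target. An equally explicit formula when only the outcome regression is shared would be of interest.

---

# SUPPLEMENTARY MATERIAL

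Section S1 gives three preliminary lemmas. Sections S2 and S3 prove the converses to the second moment method. Section S4 proves Proposition 1 and Theorem 1, and Section S5 proves Theorem 4.

## S1 Preliminary Results

The first lemma is the equilibrium measure argument of potential theory. See Lyons (1992) for a second moment bound in percolation that is sharp once the measure is optimized.

**Lemma S1.** Let $(k_h)_{h\in H}$ be vectors in a real or complex Hilbert space $\mathcal H$. Suppose $\|\int k_h\,d\pi\|_{\mathcal H}^2\ge e^u$ for every finite prior $\pi$ on $H$. Then some $F\in\mathcal H$ has $\|F\|_{\mathcal H}^2\le e^{-u}$ and $\operatorname{Re}\langle F,k_h\rangle\ge1$ for all $h\in H$.

*Proof.* If $H$ is empty, take $F=0$. Otherwise let $K$ be the point of least norm in the closed convex hull of the $k_h$. Then $\|K\|_{\mathcal H}^2\ge e^u$, and $\operatorname{Re}\langle K,k_h-K\rangle\ge0$ for every $h$. Take $F=K/\|K\|_{\mathcal H}^2$. ∎

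**Lemma S2.** Let $dQ/dP\le B$. Let $\varphi$ be a function with values in a real Hilbert space $\mathcal H$ that is square integrable under $P$. Put $\varphi_0=\varphi-E_P\varphi$ and

$$
\Phi(x)=\|\varphi(x)\|_{\mathcal H}^2+2\|\varphi_0(x)\|_{\mathcal H}^2+2B\,E_P\|\varphi_0\|_{\mathcal H}^2.
$$

Then $E_Q\Phi^{-1}\le\|E_Q\varphi\|_{\mathcal H}^{-2}$, with the convention $1/0=\infty$.

*Proof.* Assume $E_Q\varphi\ne0$. Projecting $\varphi$ onto the direction of $E_Q\varphi$ can only decrease $\Phi$. After rescaling, we may therefore assume that $\varphi$ is real valued and $E_Q\varphi=1$.

Put $U=\varphi-1=\varphi_0-E_Q\varphi_0$ and $v=E_QU^2$. Then

$$
U^2+2v\le2\varphi_0^2+2(E_Q\varphi_0)^2+2v=2\varphi_0^2+2E_Q\varphi_0^2\le2\varphi_0^2+2B\,E_P\varphi_0^2.
$$

Hence $\Phi\ge(1+U)^2+U^2+2v=1+2v+2U^2+2U>0$. Moreover,

$$
(1+2v+2U^2+2U)(1+2v+2U^2-2U)=(1+2v)^2+8vU^2+4U^4\ge(1+2v)^2.
$$

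Thus $\Phi^{-1}\le(1+2v+2U^2-2U)/(1+2v)^2$. The right side has $Q$-mean $(1+4v)/(1+2v)^2\le1$. ∎

**Lemma S3.** Draw $\theta$ from a prior. Suppose that, with probability at least $p$, a band covers $\theta$ and has $\hat r\le\rho$. Let $\theta'$ be an independent draw from the posterior given $Z$. Then $P(\|\theta-\theta'\|\le2\rho)\ge p^2$.

*Proof.* Given $Z$ and any randomization used by the band, $\theta$ and $\theta'$ are i.i.d. By Jensen's inequality, with probability at least $p^2$ the band covers both and has $\hat r\le\rho$. On that event $\|\theta-\theta'\|\le2\rho$. ∎

## S2 Proof of Theorem 2

We use the reverse hypercontractive inequality of Borell (1982). For $f\ge0$, put $T_\varrho f(x)=Ef(\varrho x+\sqrt{1-\varrho^2}\,\xi)$. If $b<0<a<1$ and $0\le\varrho\le\{(1-a)/(1-b)\}^{1/2}$, then

$$
\big[E\{T_\varrho f(\xi)\}^b\big]^{1/b}\ge\big[Ef(\xi)^a\big]^{1/a}. \tag{S1}
$$

**Part (a).** Put $v=1+\eta$ and $W=\sqrt v(\xi+i\xi')$. The entire functions on $\mathbb C^d$ with $E|F(W)|^2<\infty$ form a Hilbert space (Bargmann, 1961). In this space, evaluation at $h\in\mathbb R^d$ is represented by $k_h(z)=\exp\{h^\top z/(2v)\}$.

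In particular, $\langle k_h,k_{h'}\rangle=\exp\{h^\top h'/(2v)\}$. By (1) and Lemma S1, there is an entire function $F$ with

$$
E|F(W)|^2\le e^{-u},\qquad \operatorname{Re}F(h)\ge1\quad(h\in H). \tag{S2}
$$

For any $F$ satisfying (S2), define

$$
G(z)=E\big|F(z+\sqrt\eta\,\xi+i\sqrt v\,\xi')\big|^2.
$$

When $\theta=0$, $Z+\sqrt\eta\,\xi\sim N(0,vI)$. Therefore $E_0G(Z)=E|F(W)|^2\le e^{-u}$.

Now fix $h\in H$ and $0<a<\eta/v$. For each $w\in\mathbb C^d$, the function $\zeta\mapsto|F(h+\zeta w)|^{2a}$ is subharmonic on $\mathbb C$. Its mean over the unit circle is thus at least $|F(h)|^{2a}\ge1$. Since $e^{i\varphi}W$ has the law of $W$ for every real $\varphi$, we obtain

$$
E|F(h+W)|^{2a}\ge1.
$$

Put $f(y)=E|F(h+\sqrt v\,y+i\sqrt v\,\xi')|^2$. Concavity of $x\mapsto x^a$ gives $Ef(\xi)^a\ge E|F(h+W)|^{2a}\ge1$.

Take $\varrho=v^{-1/2}$, so that $T_\varrho f(x)=G(h+x)$. Take $b=-\eta+va<0$, so that $(1-a)/(1-b)=\varrho^2$. Then (S1) gives $E_hG^b\le1$. Letting $a\downarrow0$ and applying Fatou's lemma yields $E_hG^{-\eta}\le1$. The error bounds follow from Markov's inequality applied to $G$ and to $G^{-\eta}$.

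**Part (b).** Choose $c<c'<2$ and put $x^2=c'\log d$. Let $H_d$ consist of the $d$ coordinate vectors multiplied by $x$. Two independent draws from any prior on $H_d$ coincide with probability at least $1/d$. Hence $\iint e^{h^\top h'/c}d\pi\,d\pi\ge d^{c'/c-1}\to\infty$.

The uniform prior has likelihood ratio $L=d^{-1}\sum_ke^{xZ_k-x^2/2}$. Choose $p\in(1,2]$ with $pc'<2$. The von Bahr–Esseen moment inequality gives

$$
E_0|L-1|^p\le Cd^{1-p}e^{p(p-1)x^2/2}=Cd^{(p-1)(pc'/2-1)}\to0.
$$

So the total variation distance between the null and the mixture tends to zero. ∎

## S3 Proof of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Put $A=3+2B$ and $\delta=q-1$. Let $E_i$ integrate coordinate $i$ against $P$, and let $\nabla_i=I-E_i$. Write $E_S$ and $\nabla_S$ for the products of these operators over $i\in S$.

A function $f\in L^2(P^n)$ has orthogonal components $f_S=\nabla_SE_{S^c}f$. Give $L^2(P^n)$ the equivalent Hilbert norm

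$$
\|f\|_A^2=\sum_SA^{|S|}E_Pf_S^2.
$$

In this norm, the functional $f\mapsto E_Qf$ is represented by $k_Q(x)=\prod_i\{1+\delta(x_i)/A\}$. With $\omega=\int\delta\delta'\,dP$, we have $\langle k_Q,k_{Q'}\rangle_A=(1+\omega/A)^n$ and $\int qq'dP=1+\omega$.

Every moment of $\omega$ under $\pi\otimes\pi$ is nonnegative, because $E\omega^j$ is the squared $L^2(P^j)$ norm of $\int\delta^{\otimes j}d\pi$. Also $\binom njA^{-j}\ge\binom mj$ for all $j$, since $(n-i)/A\ge m-i$. Consequently

$$
E(1+\omega/A)^n\ge E(1+\omega)^m\ge e^u.
$$

Lemma S1 now gives $f$ with $\|f\|_A^2\le e^{-u}$ and $E_Qf\ge1$ for all $Q\in\mathcal Q$. Define

$$
G=\sum_{S\cap S'=\emptyset}2^{|S|}(2B)^{|S'|}\,E_{S'}\big\{(\nabla_{S\cup S'}f)^2\big\}, \tag{S3}
$$

where $S$ and $S'$ range over subsets of $\{1,\dots,n\}$. By orthogonality,

$$
E_PG=\sum_{S''}(1+2+2B)^{|S''|}E_Pf_{S''}^2=\|f\|_A^2\le e^{-u}.
$$

Fix $Q\in\mathcal Q$, and put $f^{(j)}=E_Q(f\mid x_1,\dots,x_j)$. Let $G_j$ be the statistic (S3) formed from $f^{(j)}$ on the first $j$ coordinates. Then $G_n=G$ and $G_0=(E_Qf)^2\ge1$.

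Fix $x_1,\dots,x_{j-1}$. For disjoint $S,S'\subseteq\{1,\dots,j-1\}$, regard

$$
2^{|S|/2}(2B)^{|S'|/2}\,\nabla_{S\cup S'}f^{(j)}
$$

as an element of $L^2(P^{S'})$, by leaving the coordinates in $S'$ free. Let $\varphi(x_j)$ be the direct sum of these elements.

The statistic $\Phi(x_j)$ of Lemma S2 then equals $G_j$. Its three terms correspond to placing $j$ in neither set, in $S$, or in $S'$. Also $\|E_Q\varphi\|_{\mathcal H}^2=G_{j-1}$, because operators acting on different coordinates commute. These identities hold outside a $P$-null set, which is also $Q$-null.

Lemma S2 gives $E_Q(G_j^{-1}\mid x_1,\dots,x_{j-1})\le G_{j-1}^{-1}$. Iterating, $E_QG^{-1}\le G_0^{-1}\le1$. The test that rejects when $G\ge e^{-u/2}$ has the stated errors by Markov's inequality. ∎

**Proof of Corollary 1.** For (a), take $0<x<\kappa_n(P)$ and a corresponding prior. Keep the source law equal to $P$. The mixture is within total variation $1/2$ of the null, since their $\chi^2$ divergence is at most one.

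Consider the event that the interval contains $\Delta(P)$ and is shorter than $x$. By honesty it has probability at most $\alpha$ under the mixture, hence at most $\alpha+1/2$ under the null. So the null probability of a length below $x$ is at most $2\alpha+1/2$. Let $x\uparrow\kappa_n(P)$.

For (b), choose an integer $k$ with $2^{-k/2}\le\alpha/3$. Put $C=k\lceil3+2B\rceil$ and $m=\lfloor n/C\rfloor$. For $\tilde P\in\mathcal P$, the set

$$
\{Q\in\mathcal P:\ |\Delta(Q)-\Delta(\tilde P)|>\kappa_m(\tilde P)\}
$$

satisfies the hypothesis of Theorem 3 with $e^u=2$. Multiply the statistics $G$ from $k$ independent blocks of target data. This gives a test of $\tilde P$ against that set with both errors at most $\alpha/3$.

Put $\tau=\alpha/(6n)$. For large $N$, a minimum distance estimator on a finite net of $\mathcal P$ (Yatracos, 1985) gives $\hat P$ within total variation $\tau$ of $P'$ with probability at least $1-\alpha/3$, uniformly in $P'$. For each net point, fix $\tilde P\in\mathcal P$ within distance $\tau$ of it that minimizes $\kappa_m$ over this ball up to $\epsilon/2$. Report $\Delta(\tilde P)\pm\kappa_m(\tilde P)$ if the test of $\tilde P$ accepts, and the whole range of $\Delta$ otherwise.

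Coverage holds conditionally on the source data. Suppose $P'=P$ and $\hat P$ is within $\tau$ of $P$. Then $\kappa_m(\tilde P)\le\kappa_m(P)+\epsilon/2$, and the test rejects with probability at most $\alpha/3+2n\tau=2\alpha/3$. ∎

## S4 Proof of Proposition 1 and Theorem 1

**Proof of Proposition 1.** A point mass at a suitable unit vector shows that $\kappa\ge\sigma$.

Let $\pi$ be a finite prior on $\{\|h\|\ge x\}$. One of the $2M$ half-spaces $\{\pm a_T^\top h\ge xw_T\}$ has mass at least $1/(2M)$. The conditional mean of $\pi$ on that half-space has Euclidean norm at least $x/\sigma$. Jensen's inequality gives $\mathcal E(\pi)\ge(2M)^{-2}e^{x^2/\sigma^2}$, which yields the upper bound on $\kappa$.

The bound on $\gamma(\mathbb R^d)$ is the Gaussian maximal inequality. ∎

**Proof of Theorem 1(a).** Let $\pi$ be a finite prior on $H_{l,u}$. After division by $\sqrt{8u}$, the smallest norm on its support exceeds $\kappa$. The definition of $\kappa$ thus gives $E\exp\{h^\top h'/(8u)\}>e$. By Jensen's inequality, $E\exp(h^\top h'/4)\ge e^{2u}$.

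We may therefore apply the proof of Theorem 2 with $\eta=1$ and with $2u$ in place of $u$. The closed convex set over which $F_{l,u}$ is defined is nonempty, so $F_{l,u}$ exists, and it satisfies (S2). Hence

$$
\begin{aligned}
P\{G_{l,u}(Z_l)\ge e^{-u}\}&\le e^{-u}&&\text{if }h_l=0,\\
P\{G_{l,u}(Z_l)<e^{-u}\}&\le e^{-u}&&\text{if }\|h_l\|>\kappa\sqrt{8u}.
\end{aligned}\tag{S4}
$$

*Coverage.* The second line of (S4) gives

$$
P\big(\|h_l\|>\kappa\sqrt{8\hat u_l}\big)\le\sum_{u\ge u_l}e^{-u}\le2e^{-u_l}.
$$

The map $\xi\mapsto\|\Pi_{V_l}\xi\|$ is $\sigma$-Lipschitz, and $\sigma\le\kappa$. By Gaussian concentration, it exceeds $\gamma(V_l)+\kappa\sqrt{2u_l}$ with probability at most $e^{-u_l}$.

Since $\Pi_{V_l}Z-\theta=\Pi_{V_l}(Z-\theta)-h_l$, candidate $l$ fails to cover with probability at most $3e^{-u_l}\le3\alpha p_l/4$. The target-only candidate fails with probability at most $\alpha/4$. So all candidates cover simultaneously with probability at least $1-\alpha$.

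*Width.* Let $l$ attain the minimum in the statement, and put $u=2u_l+\lceil|h_l|^2\rceil$. By the Cauchy–Schwarz inequality and the first line of (S4),

$$
P_\theta\{G_{l,u}(Z_l)\ge e^{-u}\}\le\big(e^{|h_l|^2}e^{-u}\big)^{1/2}\le e^{-u_l}\le\alpha.
$$

Outside this event, $\hat u_l\le3u_l+|h_l|^2$. Then

$$
r_l\le\gamma(V_l)+(\sqrt2+\sqrt{24})\kappa\sqrt{u_l}+\sqrt8\,\kappa|h_l|,
$$

which implies the stated bound. ∎

**Proof of Theorem 1(b).** The upper bound is part (a) with $L=1$ and $p_1=1$. For the lower bounds, take an honest band with $P_\theta(\hat r\le\rho)\ge1-\alpha$ on $\Theta$.

Fix $\theta_0\in\Theta$ and suppose $4\rho<\kappa$. Choose a finite prior $\pi$ on $\{\|h\|>4\rho\}$ with $\mathcal E(\pi)\le e$. By Jensen's inequality, the mixture $\int N(\theta_0+h/2,I)\,d\pi$ has $\chi^2$ divergence at most $e^{1/4}-1$ from $N(\theta_0,I)$. Their total variation distance is therefore below $0.27$.

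Consider the event that the band covers $\theta_0$ and has $\hat r\le\rho$. It has probability at least $1-2\alpha$ under $\theta_0$. Under the mixture it implies a failure of coverage, so it has probability at most $\alpha$. This is a contradiction, and hence $\rho\ge\kappa/4$.

Now let $\Theta=V$, and use the prior $N(0,\Pi_V)$. The posterior covariance is $\Pi_V/2$, so $\theta-\theta'$ has the law of $\Pi_V\xi$. Lemma S3 gives

$$
P(\|\Pi_V\xi\|\le2\rho)\ge(1-2\alpha)^2>1/2.
$$

Thus the median $\mu$ of $\|\Pi_V\xi\|$ is at most $2\rho$.

Let $\sigma_V=\max_T|\Pi_Va_T|/w_T$. The maximizing target alone shows that $\mu\ge0.67\sigma_V$. Gaussian concentration gives $\gamma(V)\le\mu+\sqrt{\pi/2}\,\sigma_V\le3\mu$. Hence $\rho\ge\max\{\gamma(V)/6,\kappa/4\}\ge\{\gamma(V)+\kappa\}/10$. ∎

## S5 Proof of Theorem 4

We use the bounds $\min(x^2,1)/7\le g(x)\le2$. We also use that $\Lambda$ is increasing and $\Lambda(x)/x$ is decreasing on $(0,J]$.

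### S5.1 Coverage and Parts (a) and (b)

For fixed $c$, the sum defining $\hat D_j$ is unbiased for the sum defining $D_j(\theta)$. Uniformly in $c$, the two differ by at most

$$
e^{j/2}\int_0^1\Big|\sum_k\big(e^{i\sqrt j\,vZ_k}-Ee^{i\sqrt j\,vZ_k}\big)\Big|\,dv.
$$

This quantity has second moment at most $Je^j$. So the first condition in (2) fails at the true $\theta$, for some $j$, with probability at most $C_0^{-2}\sum_je^{-j}$.

A union bound over sets and signs shows that the second condition fails with probability at most

$$
\sum_{l=1}^J\binom Jl2^l\exp\{-C_0^2\,l\log(eJ/l)/2\}.
$$

The third fails with probability at most $C_0^{-2}$. For large $C_0$, it follows that $P_\theta(\theta\in\mathcal C)\ge1-\alpha$ for every $\theta$.

By the second condition, the half-width for a union of $t$ sites never exceeds $C_0\sqrt{\log(eJ/t)}$. Choosing the largest coordinate of $\xi$ in each of $t$ disjoint blocks of size $\lfloor J/t\rfloor$ shows that $\gamma(\mathbb R^J)\gtrsim\sqrt{\log(eJ/t)}$. With Theorem 1(b), this proves (a).

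For (b), let $S$ be a uniformly chosen set of $t$ sites, and put $h=x1_S$ with $x^2=\log(1+J/t^2)$. Then $\|h\|_t=x$. The comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4) bounds the energy by

$$
\{1+(t/J)(e^{x^2}-1)\}^t\le e.
$$

So $\kappa\ge x\ge\sqrt{2\zeta\log J}$, and Theorem 1(b) applies.

### S5.2 The Upper Bound in (3)

Suppose $\theta\in\Theta_s\cap\mathcal C$ has common value $c$. Let $\theta'\in\mathcal C$, and put $h=\theta'-\theta$. Take

$$
j=\lceil\log(e+s/\sqrt J)\rceil,\qquad m=2s+2C_0\sqrt J\,e^j+1\asymp\sqrt J+s.
$$

Since $D_j(\theta)\le2s$, condition (2) gives a number $c'$ with $\sum_kg\{\sqrt j(\theta_k'-c')\}\le m$.

Let $S$ contain the sites with $\theta_k\ne c$ or $|\theta_k'-c'|>j^{-1/2}$. Then $|S|\le s+7m$. For $k\notin S$, write $h_k=c'-c+e_k$. We have

$$
\sum_{k\notin S}e_k^2\le7m/j,\qquad\sum_{k\in S}|h_k|\le2C_0\Lambda(|S|).
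$$

If $|S|>J/2$, then $t\ge s\gtrsim J$. In that case the right side of (3) is bounded below by a constant, and the bound from part (a) suffices.

Otherwise, the third condition in (2) gives

$$
(J/2)|c'-c|\le2C_0\sqrt J+2C_0\Lambda(|S|)+\sqrt{7Jm/j}.
$$

Since $m\gtrsim j$, it follows that

$$
\|h\|_t\le|c'-c|+\sqrt{\frac{7m}{jt}}+\frac{2C_0\Lambda(|S|)}t\lesssim\sqrt{\frac m{jt}}+\frac{\Lambda(s)+\Lambda(\sqrt J)}t.
$$

For $t\ge\sqrt J\log J$,

$$
\Lambda(\sqrt J)/t\lesssim(\sqrt J/t)^{1/2}\lesssim\{m/(jt)\}^{1/2}. \tag{S5}
$$

This proves the upper bound.

### S5.3 The Lower Bound in (3)

Take an honest band with $P_\theta(\hat r\le\rho)\ge1-\alpha$ on $\Theta_s$. Let $\phi_x$ be the $N(x,1)$ density, and put $f_\nu=\int\phi_y\,d\nu(y)$. Call a pair of laws $(\nu_0,\nu_1)$ on $\mathbb R$ *admissible* if

$$
\nu_0^{\otimes J}(\Theta_s)\ge0.95,\qquad \mathrm{TV}\big(f_{\nu_0}^{\otimes J},f_{\nu_1}^{\otimes J}\big)\le0.1.
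$$

The second condition holds whenever $J\chi^2(f_{\nu_1},f_{\nu_0})$ is below a small constant.

For an admissible pair, under the prior $\nu_1^{\otimes J}$ the band covers and has $\hat r\le\rho$ with probability at least $0.85-2\alpha\ge3/4$. Lemma S3 gives $P(\|\theta-\theta'\|_t\le2\rho)>1/2$.

The pairs $(\theta_k,\theta_k')$ are i.i.d. and symmetric. For an atom $x>0$ of $\nu_1$, put

$$
q=P(\theta_k=x,\ \theta_k'=0)=\nu_1\{x\}\,\nu_1\{0\}\int\frac{\phi_x\phi_0}{f_{\nu_1}}.
$$

When $Jq$ is large, two events hold together with probability above $0.9$. At least $Jq/2$ of the differences $\theta_k-\theta_k'$ equal $x$, and at least $J/4\ge t$ of them are nonnegative. Averaging the $t$ largest differences gives

$$
\rho\ge\frac x2\min\Big(\frac{Jq}{2t},1\Big). \tag{S6}
$$

By the Cauchy–Schwarz inequality, $\int\phi_x\phi_0/f_{\nu_1}\ge(\int\sqrt{\phi_x\phi_0})^2=e^{-x^2/4}$. Put $b=t/J\le1/4$. We conclude that, for an admissible pair,

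$$
\rho\gtrsim x\quad\text{whenever }x\le1,\ \nu_1\{x\}\ge b/2\text{ and }\nu_1\{0\}\ge1/2. \tag{S7}
$$

Below, $\epsilon>0$ is a small constant and $\mu_x=b\{(\delta_x+\delta_{-x})/2-\delta_0\}$, where $\delta_y$ is the point mass at $y$.

**Case $s\le\sqrt J$.** Take $\nu_0=\delta_0$ and $\nu_1=\delta_0+\mu_x$, with $x^2=\epsilon\sqrt J/t$. Then

$$
J\chi^2(f_{\nu_1},f_{\nu_0})=Jb^2\{\cosh(x^2)-1\}\le\epsilon^2.
$$

The pair is admissible, and (S7) gives $\rho\gtrsim(\sqrt J/t)^{1/2}$. By (S5), this is the order of (3).

**Case $s>\sqrt J$, first term.** We match moments by duality, as in Lepski et al. (1999) and Carpentier and Verzelen (2019). Put

$$
\ell=\lceil\log(e+s^2/J)\rceil\ge2,\qquad A=\sqrt\ell/3,\qquad x^2=\frac{\epsilon s}{t\ell}.
$$

For small $\epsilon$, $x\le\min(1,A/2)$. Let $p$ be a polynomial of degree at most $\ell$. Two applications of Bernstein's inequality give

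$$
\Big|\int p\,d\mu_x\Big|\le\frac{bx^2}2\sup_{|y|\le A/2}|p''(y)|\le C\,bx^2\frac{\ell^2}{A^2}\sup_{|y|\le A}|p(y)|\le\frac{C'\epsilon s}J\sup_{|y|\le A}|p(y)|.
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-A,A]$, of total variation norm at most $C'\epsilon s/J$, whose moments of orders $0,\dots,\ell$ equal those of $\mu_x$. Its positive and negative parts have the same mass $a$. Define

$$
\nu_0=(1-a)\delta_0+\lambda_+,\qquad\nu_1=(1-a)\delta_0+\lambda_-+\mu_x.
$$

For small $\epsilon$, these are probability laws with mass at least $1/2$ at zero. By Markov's inequality, a draw from $\nu_0^{\otimes J}$ has at most $s$ nonzero coordinates with probability at least $0.95$.

The moments $m_j$ of $\nu_1-\nu_0=\mu_x-\lambda$ vanish for $j\le\ell$. For $j>\ell$ they satisfy $|m_j|\le C\epsilon(s/J)A^j$. Since $f_{\nu_0}\ge\phi_0/2$, the Hermite expansion gives

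$$
J\chi^2(f_{\nu_1},f_{\nu_0})\le2J\sum_{j>\ell}\frac{m_j^2}{j!}\lesssim\frac{\epsilon^2s^2}J\sum_{j>\ell}(e/9)^j\lesssim\frac{\epsilon^2s^2}Je^{-\ell}\le\epsilon^2.
$$

The pair is admissible. By (S7), $\rho\gtrsim\sqrt{s/(t\ell)}$, which is the order of the first term of (3).

**Case $s>\sqrt J$, second term.** Take $\nu_0=\nu_1=(1-b')\delta_0+b'\delta_x$, with $b'=s/(20J)$ and $x^2=\log(1/b')$. This pair is admissible by Markov's inequality.

On $(-\infty,x]$ we have $\phi_x/\phi_0\le e^{x^2/2}=(b')^{-1/2}$, so $f_{\nu_1}\le2\phi_0$ there. Hence $q\ge b'(1-b')/4$, and $Jq\ge s/160$. Now (S6) gives $\rho\gtrsim xs/t\gtrsim\Lambda(s)/t$.

This proves (3). For $s>t$, the claim follows from $R_t(\Theta_t)\le R_t(\Theta_s)\le R_t(\mathbb R^J)$, together with (3) and part (a). ∎
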